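# Constrained Horn Expressions Are Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first order Horn clause is constrained if all its terms occur in its consequent. Known bounds for learning conjunctions of such clauses from equivalence and membership queries are exponential in the number of variables per clause. We remove this dependence. Over every fixed signature, constrained Horn expressions with arbitrary function symbols and recursion are properly learnable in polynomial time. This holds for learning from entailment and from finite interpretations, and whether terms are measured as trees or as DAGs. The result is a case of a theorem that also covers range restricted expressions, in which a parameter called width replaces the number of variables in the exponent. We also prove two limits. From entailment, the exponent must grow linearly with the arity, even for targets with few literals. From interpretations, adding a single transitivity clause makes learning cryptographically hard.

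**Keywords:** Inductive Logic Programming, Query Learning, Horn Expressions, Least General Generalization, Complexity Parameters

## 1. Introduction

Propositional Horn expressions are learnable in polynomial time from equivalence and membership queries (Angluin et al., 1992). A long-standing aim of Inductive Logic Programming is to prove the same for substantial classes of recursive first order programs. Arias and Khardon (2006) worked out what "polynomial" should mean here. When repeated terms are written once, the size of a Horn expression is captured by the number $c$ of clauses and the numbers $l$ and $t$ of literals and distinct terms per clause. They also proved that $\Omega(cl+ct)$ queries are necessary.

The known upper bound is much larger. For constrained expressions, and for range restricted ones, it is polynomial in $c+t^v+t^a$, where $v$ is the number of variables per clause and $a$ is the arity (Arias and Khardon, 2002). Arias and Khardon (2006) name the exponential dependence on $v$ as the main gap between the bounds. They also point out that $t^a$ may be far larger than $l$.

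This paper settles both points for constrained expressions. The dependence on $v$ is unnecessary: over a fixed signature, the whole class is learnable in time polynomial in $c$, $t$ and the size of the counterexamples. The dependence on $a$ is necessary: learning from entailment requires queries of total size about $t^{a-1}$, even when $l=a$ and $c\le at$. The positive result comes from a new parameter, the *width* $g$ of a clause. Width is never larger than $v$, and it is at most $a$ for constrained clauses. We learn both constrained and range restricted expressions with exponent $O(a+g)$.

Earlier polynomial algorithms restrict recursion or use more informative oracles. Reddy and Tadepalli (1997) learn non-recursive Horn definitions. The closest result is due to Arimura (1997). He learns *acyclic* constrained programs of constant arity using requests for hints, which expose information about derivations, and he replaces hints by membership queries for a subclass. Reddy and Tadepalli (1998) and Krishna Rao and Sattar (1998) also use oracles that depend on the syntax of the target. With the standard oracles and unrestricted recursion, the bounds of Khardon (1999a) and Arias and Khardon (2002) are exponential in $v$. Khardon (1999b) learns range restricted expressions from interpretations by flattening, which turns every term into a variable. Lower bounds exponential in the arity were given by Arimura (1997) and Khardon (1999a), but their targets have exponentially many literals (Arias and Khardon, 2006).

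The difficulty is that one clause has exponentially many minimal instances, obtained by identifying its terms in different ways. We therefore treat the terms of a counterexample separately from its atoms. The terms are first generalized against all term sets seen so far. The central step shows that $2g$ equations suffice to control this generalization, so only polynomially many term sets ever arise. For each of them we keep an ordered list of examples, in the manner of Angluin et al. (1992). Our products are the least general generalizations of Plotkin (1970). Minimizing examples, pairing them, and completing them with one extra object are techniques from Khardon (1999a, 1999b) and Arias and Khardon (2002).

Section 2 fixes the models and defines width. Section 3 reduces counterexamples to a normal form, and Section 4 bounds the number of term sets. Section 5 gives the algorithm, and Section 6 proves the negative results.

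## 2. Preliminaries

A signature has at most $p$ predicate and function symbols, each of arity at most $a$, where $a\ge1$. Constants are function symbols of arity zero. A Horn clause $C$ is a universally quantified implication $\mathrm{ant}(C)\to\mathrm{con}(C)$. Its antecedent is a finite set of atoms, and its consequent is an atom or $\bot$. A Horn expression is a finite set of Horn clauses.

We write $\mathrm{Terms}(\cdot)$ for the set of all terms and subterms of an object. A clause $C$ is *constrained* if $\mathrm{Terms}(C)=\mathrm{Terms}(\mathrm{con}(C))$, and *range restricted* if $\mathrm{Terms}(C)=\mathrm{Terms}(\mathrm{ant}(C))$. Fix one of these two conditions and call the clauses satisfying it *legal*. An expression is legal if all its clauses are. Instances of legal clauses are legal.

The *TreeSize* of an expression is the number of nodes in its syntax tree. Its *DAGSize* is the number left after identical terms within each clause are merged. Both are at least $c$ and $t$. Unless stated otherwise, terms are stored as DAGs and size means DAGSize.

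We use exact learning with queries (Angluin, 1988) for an unknown target $T$. In *learning from entailment* (Frazier and Pitt, 1993), an example is a Horn clause $K$, and it is positive if $T\models K$. In *learning from interpretations* (De Raedt and Džeroski, 1994), an example is a finite interpretation $I$, given by its tables, and it is positive if $I\models T$. The function tables of $I$ are arbitrary.

A membership query asks for the label of an example. An equivalence query presents a legal expression $H$. The answer is Yes if $H\equiv T$, and otherwise it is an example on which $H$ and $T$ disagree. We let $n\ge1$ bound the size of the counterexamples received so far, where the size of an interpretation is its number of objects.

*Definition 1.* A *shape* is a finite set of terms closed under subterms. Its *roots* are the members that are not proper subterms of other members. For a set $G$ of terms, let $\langle G\rangle$ be the closure of $G$ under the function symbols. The *width* of a shape is the least cardinality of a set $G$ such that all its roots lie in $\langle G\rangle$. The width of a clause $C$ is the width of $\mathrm{Terms}(C)$.

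For a shape $S$ we have $S\cap\langle G\rangle\subseteq\langle G\cap S\rangle$, so we always take $G\subseteq S$.

LEMMA 1. *(i) The width of a clause is at most its number of variables and at most its number of roots. A constrained clause has width at most $a$.*

*(ii) If $S$ has width at most $g$, then at most $(|S'|+1)^g$ substitutions for its variables send $S$ into a given shape $S'$.*

*Proof.* For (i), take $G$ to be the set of variables or the set of roots. The roots of a constrained clause are arguments of its consequent. For (ii), every variable of $S$ occurs in a member of $G$, so a substitution is determined by its values on $G$. □

The substitutions in (ii) can be listed by finding $G$ through exhaustive search and matching it against all tuples from $S'$.

Through Section 5, the target $T$ is legal and has at most $c$ clauses. Each clause has at most $t$ terms ($t\ge1$), at most $v$ variables, and width at most $g$. The learner knows the signature, the meaning of "legal", and $g$. We put $\tau=t+1$ and $N=p\tau^a$. The set $\mathrm{At}(S)$ of atoms with arguments in $S$ has fewer than $N$ members when $|S|\le t$.

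## 3. Partial structures and critical diagrams

We treat clauses and interpretations in a common language.

*Definition 2.* A *partial algebra* is a finite, possibly empty, set of elements with a set of *entries* $f(d_1,\dots,d_k)=d$, at most one for each left-hand side. A *structure* is a partial algebra with a set of atoms over its elements.

A *map* is a function on elements that sends entries to entries. A *homomorphism* is a map that also sends atoms to atoms. A map is *onto* if every element of its codomain is the image of an element and every entry is the image of an entry.

Maps are written on the right, so $\theta\pi$ means $\theta$ followed by $\pi$. If $\theta\pi$ is onto, so is $\pi$. An onto map between partial algebras with equally many elements is an isomorphism.

A shape is a partial algebra with one entry for each non-variable term. Maps between shapes are substitutions, and maps from a shape to an interpretation are variable assignments. A *diagram* is a structure $(S,A)$ where $S$ is a shape and $A\subseteq\mathrm{At}(S)$.

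Call a partial algebra *acyclic* if the graph leading from the arguments of each entry to its value has no directed cycle. Call it *free* if it is acyclic and no element is the value of two entries. A free algebra is isomorphic to a shape: name the elements that are not values by distinct variables, and name the others from the bottom up. We identify it with that shape.

*Definition 3.* A *violation* of a structure $J$ is a pair $(C,\theta)$, where $C\in T$ and $\theta:\mathrm{Terms}(C)\to J$ is a map, such that $J$ contains all atoms of $\mathrm{ant}(C)\theta$ and does not contain $\mathrm{con}(C)\theta$. No structure contains $\bot$.

The structure is *negative* if it has a violation. It is *critical* if it is negative and the maps of all its violations are onto. It is *$H$-closed* if it has no violation when $H$ takes the place of $T$.

LEMMA 2. *A critical structure has at most $t$ elements. If $(R,B)$ is a critical diagram, then $R$ has width at most $g$ and at most $v$ variables. For each violation $(C,\lambda)$ of this diagram, the clause $B\to\mathrm{con}(C)\lambda$ is legal, has term set $R$, and is entailed by $T$.*

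*Proof.* Every violation is onto, which gives the first claim. Variables of $R$ are images of variables, and roots of $R$ are images of roots. So if $G$ generates the roots of $C$, then $G\lambda$ generates those of $R$.

If $C$ is constrained, all terms of $R$ occur in $\mathrm{con}(C)\lambda$. If $C$ is range restricted, they all occur in $\mathrm{ant}(C)\lambda\subseteq B$. Finally, the stated clause is a weakening of $C\lambda$. □

We use two constructions. Given a map $\pi:K\to J$, the *pullback* of $J$ to $K$ has the atoms $\alpha$ for which $\alpha\pi$ is an atom of $J$. For a map $\lambda:\mathrm{Terms}(C)\to K$,

$$(C,\lambda)\text{ is a violation of the pullback}\iff(C,\lambda\pi)\text{ is a violation of }J. \tag{1}$$

The same holds for any expression $H$, so pullbacks of $H$-closed structures are $H$-closed. Also, if $J$ is critical and its pullback along $\pi$ is negative, then $\pi$ is onto. A pullback of a pullback of $J$ is a pullback of $J$.

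The *product* $J\times J'$ has pairs as elements, and has the entries and atoms that hold in both coordinates. A violation of the product projects to a violation of at least one factor. A product of shapes is free.

### 3.1. Testing whether a structure is negative

The *completion* $\hat J$ of a structure $J$ is an interpretation with one additional object $*$. Every function value not given by an entry of $J$ is $*$. Atoms with an argument $*$ are all true if legal means constrained, and all false if legal means range restricted. Other atoms are as in $J$.

LEMMA 3. *For every legal expression $H$, we have $\hat J\models H$ if and only if $J$ is $H$-closed.*

*Proof.* A violation in $J$ is a falsifying assignment in $\hat J$. Conversely, suppose an assignment falsifies $C\in H$ in $\hat J$. In the constrained case no argument of the consequent has value $*$. In the range restricted case no argument in the antecedent does. A function with an argument $*$ returns $*$, so in both cases no term of $C$ has value $*$. The assignment therefore gives a violation in $J$. □

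In particular, inequivalent legal expressions disagree on a finite interpretation. Take a model of one that falsifies a clause $C$ of the other, pull it back to $\mathrm{Terms}(C)$, and complete the result.

LEMMA 4. *From interpretations, one membership query decides whether a structure is negative. From entailment, $|\mathrm{At}(S)|+1$ membership queries on legal clauses decide whether a diagram $(S,A)$ is negative.*

*Proof.* The first claim is Lemma 3. For the second, we show that $(S,A)$ is negative exactly when $T$ entails a legal clause $A'\to\alpha$ with $A'\subseteq A$ and $\alpha\in(\mathrm{At}(S)\cup\{\bot\})\setminus A$. A violation $(C,\theta)$ gives such a clause, namely $C\theta$. If there is no violation, the completion is a model of $T$ that falsifies every such clause.

For each $\alpha$ it suffices to ask about the largest legal $A'$, if there is one. This is $A\cap\mathrm{At}(\mathrm{Terms}(\alpha))$ in the constrained case and $A$ in the range restricted case. □

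### 3.2. Extracting a critical diagram

The procedure *Reduce* takes a negative structure and makes deletions for as long as one is possible that leaves it negative. A deletion removes either one entry, or one element together with the entries and atoms that mention it.

LEMMA 5. *Reduce$(J)$ is a critical pullback of $J$. If $J$ is a diagram, so is every structure tested or returned.*

*Proof.* Each deletion gives a pullback along an inclusion and preserves freeness. A violation that is not onto survives some deletion. □

A critical structure obtained from an interpretation need not be free. We make it free by alternately expanding and reducing it. A similar alternation is used by ten Cate and Dalmau (2022) to remove cycles from relational examples.

LEMMA 6. *From interpretations, there is a procedure Unfold that takes a negative structure $J$ with $m$ elements and returns a critical diagram that is a pullback of $J$. It runs in time $p^{O(1)}(m+t+1)^{O(a)}$.*

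*Proof.* Let $J_k$ have the elements $(d,i)$ with $d\in J$ and $1\le i\le k$. For each entry $f(d_1,\dots,d_r)=d$ of $J$, it has all entries

$$f\big((d_1,i_1),\dots,(d_r,i_r)\big)=\big(d,\,1+\max_j i_j\big) \tag{2}$$

whose last counter is at most $k$. An empty maximum is $0$. Pull the atoms of $J$ back to $J_k$.

The structure $J_k$ is acyclic. For $k\ge t$, a violation $(C,\theta)$ of $J$ lifts to it by $u\mapsto(u\theta,\mathrm{depth}(u))$, where variables and constants have depth $1$. Try $k=1,2,\dots$ until $J_k$ is negative, and let $K=\mathrm{Reduce}(J_k)$.

Suppose an element $d$ of $K$ is the value of two entries $e_1$ and $e_2$. Form $K'$ by adding an element $d'$, and let $\pi$ send $d'$ to $d$ and fix the other elements. Whenever $\bar x$ is a tuple over $K'$ and $K$ has an entry $f(\bar x\pi)=y$, give $K'$ the entry $f(\bar x)=d'$ if that entry of $K$ is $e_1$, and $f(\bar x)=y$ otherwise. Pull the atoms back along $\pi$.

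Every map from a shape to $K$ lifts to $K'$, by induction on terms. Hence $K'$ is negative. Let $K''=\mathrm{Reduce}(K')$. Since $K$ is critical, $\pi:K''\to K$ is onto. A preimage of $e_1$ has value $d'$ and a preimage of $e_2$ has value $d$, so $K''$ has more elements than $K$. It is acyclic because it maps to $K$.

Replace $K$ by $K''$ and repeat. By Lemma 2 this happens at most $t$ times, and the final structure is free. Every structure involved has $O((m+1)t)$ elements, which gives the time bound. □

## 4. Bounding the number of shapes

Critical diagrams can have exponentially many shapes, even for one clause of width one. This section shows that the learner can confine itself to polynomially many.

*Definition 4.* Let $S,S'$ be shapes, and let $\psi$ be a partial function from $S$ to $S'$ defined on at most $g$ terms. Extend it recursively to a partial function $\hat\psi$. For a non-variable term outside the domain of $\psi$, put
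$$\hat\psi(f(s_1,\dots,s_k))=f(\hat\psi(s_1),\dots,\hat\psi(s_k)),$$
provided that the right-hand side is defined and lies in $S'$.

If $\hat\psi$ is defined on every root of $S$, the *pairing* $Y_\psi$ is obtained from $S\times S'$ by deleting all pairs $(s,s')$ in which $s$ is a root of $S$ and $s'\neq\hat\psi(s)$.

A pairing is a shape, with projections to $S$ and $S'$. Two shapes with at most $t$ terms have at most $\tau^{2g}$ pairings.

The procedure *Stabilize* takes a critical diagram $X=(S,A)$ and a collection $\mathcal S$ of shapes. For each $S'\in\mathcal S$ and each pairing of $S$ and $S'$, it pulls $X$ back to the pairing, and applies Reduce if the pullback is negative. If this produces a diagram with more than $|S|$ terms, it replaces $X$ by that diagram and starts again. When no pairing does so, it returns $X$. There are at most $t$ restarts, and the output is a critical pullback of the input.

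*Example 1.* Let $T$ be $Q(x_1)\to P(f(x_1,x_2,x_3))$. The diagram with terms $x,y,f(x,x,y)$ and atom $Q(x)$ is critical. Suppose $\mathcal S$ contains $\{x,y,f(x,y,y)\}$. Pairing the two roots produces the term $f((x,x),(x,y),(y,y))$, whose arguments are distinct variables. Reduce keeps exactly these four terms, so Stabilize recovers the shape of the target.

A map $\theta$ *satisfies* an equation $u=w$ if $u\theta=w\theta$. An onto map may identify many terms. The next lemma shows that only $2g$ of these identifications matter for our purpose.

LEMMA 7. *Let $\theta:Q\to S$ be an onto map of shapes, where $Q$ has width at most $g$. Let $M=\{u\in Q\mid u\theta\text{ is a root of }S\}$. There is a set $E$ of at most $2g$ equations between terms of $Q$, satisfied by $\theta$, with the following properties for every shape $S'$.*

*(i) If $\theta':Q\to S'$ satisfies $E$, there is a pairing $Y_\psi$ of $S$ and $S'$ with $\hat\psi(u\theta)=u\theta'$ for all $u\in M$.*

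*(ii) Two maps $Q\to S'$ that satisfy $E$ and agree on $M$ are equal.*

*Proof.* Let $G\subseteq Q$ generate the roots of $Q$, with $|G|\le g$. We use at most $g$ equations for each part.

(i) Let $U=Q\cap\langle G\rangle$. Let $U^+$ consist of the non-variable terms of $Q$ whose immediate subterms all lie in $U$. Then $U=G\cup U^+$. For each $s\in G\theta$ choose $r_s\in U$ with $r_s\theta=s$, taking $r_s\in U^+$ if possible. Put into $E$ the equations $q=r_{q\theta}$ for $q\in G$.

Given $\theta'$ satisfying these equations, define $\psi(s)=r_s\theta'$ on the set $D=G\theta\setminus U^+\theta$. We prove $\hat\psi(u\theta)=u\theta'$ for all $u\in U$, by induction on the depth of $u\theta$.

If $u\theta\in D$, then $u\in G$, so $u\theta'=r_{u\theta}\theta'=\psi(u\theta)$. Otherwise $u\theta\in U^+\theta$. We may then assume $u\in U^+$, since a term $u\in G$ can be replaced by $r_{u\theta}$ without changing its image under either map. Write $u=f(u_1,\dots,u_k)$ with all $u_j\in U$. By induction,
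$$\hat\psi(u\theta)=f(u_1\theta',\dots,u_k\theta')=u\theta'.$$

Every member of $M$ is a root of $Q$, so $M\subseteq U$. Every root of $S$ lies in $M\theta$. Thus $\hat\psi$ is defined on all roots of $S$ and has the required values.

(ii) We maintain a set $V$ of variables with this property: any two maps that agree on $M$ and satisfy the equations chosen so far agree on $V$. Initially $V$ consists of the variables occurring in $M$.

Suppose some variable of $Q$ is outside $V$. Among the terms of $Q$ containing such a variable, choose $u$ with $u\theta$ of greatest depth. Then $u$ is a root of $Q$, and $u\notin M$. Hence $u\theta$ is an immediate subterm of some $s\in S$. Since $\theta$ is onto, $s=w\theta$ for a *non-variable* term $w\in Q$. By the choice of $u$, all variables of $w$ lie in $V$. Some immediate subterm $w'$ of $w$ has $w'\theta=u\theta$.

Add the equation $u=w'$. Two maps that satisfy it and agree on $V$ also agree on $u$, so we may add all variables of $u$ to $V$.

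Since $u\in\langle G\rangle$, each newly added variable occurs in a member of $G$ that is a subterm of $u$. That member had a variable outside $V$ and now has none. So there are at most $g$ steps, after which $V$ contains all variables of $Q$. □

LEMMA 8. *Let $(S,A)$ be an output of Stabilize for the collection $\mathcal S$. Let $(C,\theta)$ be one of its violations, and let $E$ be given by Lemma 7 for $\theta$. If $S'\in\mathcal S$ and some onto map $\theta':\mathrm{Terms}(C)\to S'$ satisfies $E$, then there is an onto map $S\to S'$.*

*Proof.* Take the pairing $Y_\psi$ from Lemma 7(i). The function $u\mapsto(u\theta,u\theta')$ maps $\mathrm{Terms}(C)$ into $Y_\psi$. By (1), the pullback of $(S,A)$ to $Y_\psi$ is negative.

In its last pass, Stabilize therefore reduced this pullback to a diagram whose shape $R$ has at most $|S|$ terms. Since $(S,A)$ is critical, the first projection $R\to S$ is onto. Hence it is an isomorphism. Let $\sigma:S\to S'$ be its inverse followed by the second projection.

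A root $s$ of $S$ has only one partner in $Y_\psi$, so $s\sigma=\hat\psi(s)$. Thus $\theta\sigma$ and $\theta'$ agree on $M$. Both satisfy $E$, so $\theta\sigma=\theta'$ by Lemma 7(ii). Since $\theta'$ is onto, so is $\sigma$. □

THEOREM 9. *Suppose $\mathcal S$ starts empty. Suppose every shape added to it is the shape of an output of Stabilize for the current $\mathcal S$, and is not isomorphic to a current member. Then $|\mathcal S|\le c\tau^{4g+1}$ at all times.*

*Proof.* When a shape is added, choose a violation $(C,\theta)$ of the corresponding diagram. Label the shape by $(C,E)$, with $E$ from Lemma 7. There are at most $c(t^2+1)^{2g}\le c\tau^{4g}$ labels.

If $S$ is added after $S'$ and has the same label, Lemma 8 gives an onto map $S\to S'$. It is not an isomorphism, so $|S|>|S'|$. Cardinalities lie between $0$ and $t$, so each label is used at most $\tau$ times. □

The labels occur only in the analysis. The learner never computes them.

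## 5. The learning algorithm

The learner keeps a collection $\mathcal S$ of shapes, initially empty, and an ordered list $L_S$ for each $S\in\mathcal S$. A *record* in $L_S$ consists of a critical diagram $(R,B)$ and a map $\pi:R\to S$.

The *candidates* of this record are the legal clauses $B\to\alpha$ with term set $R$ and $\alpha\notin B$. There are at most $N$ of them. The hypothesis $H$ consists of the candidates of all current records, except for those that have been discarded. From entailment, each new candidate is tested by a membership query and is discarded if $T$ does not entail it. From interpretations, candidates are discarded only in Step 1 below. In both models an entailed candidate is never discarded. Lemma 2 therefore gives:

$$\text{if }(C,\lambda)\text{ is a violation of a record's diagram }(R,B),\text{ then }\big(B\to\mathrm{con}(C)\lambda\big)\in H. \tag{3}$$

The learner asks an equivalence query on $H$ and stops if the answer is Yes. Otherwise it processes the counterexample as follows and asks again.

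1. If the counterexample is an interpretation satisfying $T$, apply Lemma 11 below and skip the other steps.
2. Obtain a critical $H$-closed diagram by Lemma 10 below, and apply Stabilize. If the resulting shape is isomorphic to a member of $\mathcal S$, rename it to that member. Otherwise add it to $\mathcal S$ with an empty list. Call the resulting diagram $(S,A)$.
3. Find the first record $((R,B),\pi)$ in $L_S$ for which
$$B'=\{\beta\in B\mid\beta\pi\in A\}$$
is different from $B$ and $(R,B')$ is negative. Replace its diagram by $\mathrm{Reduce}(R,B')$, restricting $\pi$ accordingly. If there is no such record, append $((S,A),\mathrm{id})$ to $L_S$.

Stabilize returns a pullback of its input, so the diagram $(S,A)$ in Step 3 is $H$-closed. In what follows, *efficient* means time $(cp)^{O(1)}(n+t)^{O(a+g)}$, multiplied by a polynomial in the number of stored records.

### 5.1. Processing counterexamples

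LEMMA 10. *In Step 2, a critical $H$-closed diagram can be found efficiently.*

*Proof.* From interpretations, the counterexample $I$ satisfies $H$ and falsifies $T$. Use $\mathrm{Unfold}(I)$.

From entailment we have $T\models H$, so the counterexample $K$ satisfies $T\models K$ and $H\not\models K$. Start with the diagram $(\mathrm{Terms}(K),\mathrm{ant}(K))$. While it violates a clause of $H$, add the missing consequent. Clauses of $H$ have width at most $g$, so this is efficient by Lemma 1.

Each consequent $\beta$ obtained in this way satisfies $H\models\mathrm{ant}(K)\to\beta$. Hence neither $\bot$ nor $\mathrm{con}(K)$ is obtained. The final diagram is $H$-closed, and its completion falsifies $K$ and therefore $T$. By Lemma 3 the diagram is negative. Apply Reduce. □

Step 1 has a computational obstacle: deciding whether an interpretation falsifies a constrained clause is NP-hard. Indeed, on the two-element Boolean algebra with $P$ true only of $0$, the clause $P(u)$ is false exactly when the Boolean term $u$ is satisfiable. The next lemma uses membership queries to make progress without evaluating $H$.

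LEMMA 11. *Given $I$ with $I\models T$ and $I\not\models H$, the learner can efficiently do one of the following.*

*(i) Discard a clause of $H$ that $T$ does not entail.*

*(ii) Replace a record $(X,\pi)$ by a record $(Z,\rho\pi)$, where $\rho:Z\to X$ is a homomorphism that sends violations to violations. Here $Z$ has more terms than $X$, or equally many terms and fewer atoms.*

*Proof.* Consider each clause $B\to\alpha$ of $H$, with the diagram $X=(R,B)$ of its record. Consider each function $\eta_0$ from the set of arguments of $\alpha$ to $I$ that makes $\alpha$ false. For $\alpha=\bot$, take the empty function. There are at most $n^a$ choices. Let $J$ be $X\times I$ with the pairs $(s,d)$ deleted for which $s$ is an argument of $\alpha$ and $d\ne s\eta_0$.

At least one of these structures is negative. Some clause $B\to\alpha$ of $H$ is falsified by an assignment $\eta$, and $\eta$ is a homomorphism $X\to I$. Let $\eta_0$ be its restriction. Any violation $(C,\lambda)$ of $X$ then gives the violation $u\mapsto(u\lambda,u\lambda\eta)$ of $J$.

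Find any negative $J$ by membership queries and put $Z=\mathrm{Unfold}(J)$. The projections give homomorphisms $\rho:Z\to X$ and $\rho':Z\to I$. A violation of $Z$ gives a violation of $X\times I$. Since $I\models T$, it projects to a violation of $X$. As $X$ is critical, $\rho$ is onto.

If $Z$ has more terms than $X$, or equally many terms and fewer atoms, we have (ii). Otherwise $\rho$ is an isomorphism of structures. Then $\rho^{-1}\rho'$ is a homomorphism $X\to I$ extending $\eta_0$. So $I$ falsifies the clause $B\to\alpha$ used to build $J$, and we have (i). □

### 5.2. Bounding the number of counterexamples

The next proof adapts the ordering invariant of Angluin et al. (1992) to records whose shapes may change.

LEMMA 12. *Every list $L_S$ has at most $c\tau^g$ records.*

*Proof.* An *instance* is a pair $(C,\theta)$ with $C\in T$ and a map $\theta:\mathrm{Terms}(C)\to S$. There are at most $c\tau^g$ instances, by Lemma 1. A record $((R,B),\pi)$ *covers* $(C,\theta)$ if some map $\lambda$ has $\lambda\pi=\theta$ and $\mathrm{ant}(C)\lambda\subseteq B$. It *violates* the instance if such a $\lambda$ can be chosen with $\mathrm{con}(C)\lambda\notin B$.

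Every record violates some instance. It therefore suffices to maintain this invariant: *an instance violated by a record is not covered by any earlier record in the list.*

We first show that in Step 3, any record covering a violation $(C,\theta)$ of $(S,A)$ passes the test. Let $\lambda$ witness the covering. Then $(C,\lambda)$ is a violation of $(R,B')$, so that diagram is negative. If $B'=B$, then (3) puts $B\to\mathrm{con}(C)\lambda$ in $H$. The map $\pi$ violates this clause in $(S,A)$, which is impossible because $(S,A)$ is $H$-closed. Hence $B'\ne B$.

If Step 3 appends a record, no earlier record passed the test. So no earlier record covers an instance that the new one violates.

Now suppose a record is replaced, in Step 1 or Step 3. The new diagram has a homomorphism to the old one that commutes with the maps to $S$. So it covers no new instance, and the invariant holds with respect to later records.

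It remains to consider earlier records. In Step 1 the new record violates no new instance, by Lemma 11. In Step 3 a violation of the new diagram gives a violation $(C,\lambda)$ of $(R,B')$. Either $\mathrm{con}(C)\lambda\notin B$ or $\mathrm{con}(C)\lambda\pi\notin A$. In the first case the old record violated $(C,\lambda\pi)$, so no earlier record covers it. In the second case $(C,\lambda\pi)$ is a violation of $(S,A)$, and an earlier record covering it would have passed the test first. □

THEOREM 13. *Constrained Horn expressions of width at most $g$, and range restricted Horn expressions of width at most $g$, are exactly learnable from equivalence and membership queries in deterministic time*
$$(cp)^{O(1)}(n+t)^{O(a+g)}.$$
*This holds from entailment, with at most $c^2p\,\tau^{5g+a+1}$ counterexamples, and from interpretations, with at most $2c^2p^3\tau^{5g+3a+2}$ counterexamples. Every hypothesis is legal, and its clauses have at most $t$ terms, at most $v$ variables and width at most $g$.*

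*Proof.* By Theorem 9 and Lemma 12, at most $c^2\tau^{5g+1}$ list positions are ever created. Fix one, in $L_S$, and follow its record $((R,B),\pi)$.

The set $B\pi\subseteq\mathrm{At}(S)$ never grows. It shrinks strictly at each replacement in Step 3, because $B\pi\not\subseteq A$ and $B'\pi\subseteq A$. So Step 3 acts on the position at most $N$ times, counting its creation. This proves the bound for entailment.

Between these events, each replacement in Step 1 increases $(|R|,-|B|)$ lexicographically. This pair takes at most $\tau N$ values. The position therefore holds at most $\tau N^2$ successive records. Each accounts for one counterexample when it is created, and for at most $N$ more through discarded candidates. This gives at most $2\tau N^3$ counterexamples per position, which proves the bound for interpretations.

Each counterexample is processed efficiently. Besides Lemmas 10 and 11, the work consists of enumerating pairings and maps between shapes with at most $t$ terms, and of testing and reducing diagrams with at most $t^2$ terms. The claims about hypotheses follow from Lemma 2. □

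COROLLARY 14. *Over every fixed signature, constrained Horn expressions are properly learnable in polynomial time from equivalence and membership queries. This holds from entailment and from interpretations, and with respect to both DAGSize and TreeSize. The same is true of range restricted expressions of bounded width.*

*Proof.* For DAGSize, apply Theorem 13, with $g=a$ in the constrained case.

For TreeSize we must also bound the tree size of the terms in queries. A map between shapes never decreases the tree size of a term. From entailment, every diagram used maps to $\mathrm{Terms}(K)$ for some counterexample $K$, which gives the bound.

From interpretations, replace $\max_j i_j$ by $\sum_j i_j$ in (2). A violation now lifts with tree size in place of depth, so the search stops with $k\le\max\{1,\mathrm{TreeSize}(T)\}$. By induction, the tree size of each term returned by Unfold is at most its counter. Every record maps to an output of Unfold, so the same bound holds for the terms of all hypotheses. □

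## 6. Limits of the result

### 6.1. The dependence on arity

For constrained expressions, the exponent in Theorem 13 is $O(a)$. We show that this order is optimal from entailment, even when $l$ is small. The proof hides a few atoms among many possible ones. Adversary arguments of this kind appear in Angluin (1988) and, for description logics, in Konev et al. (2018).

THEOREM 15. *Let $a\ge3$ and $t\ge2$. There is a family of ground expressions, over five symbols of arity at most $a$, with the following properties. Each expression is both constrained and range restricted. It has $(a-1)t+1$ clauses, each with $t$ terms and at most $a$ literals. Every deterministic learner from entailment with legal hypotheses asks queries of total size at least*
$$t^{a-1}-(a-1)$$
*on some member, although all counterexamples are legal and have size polynomial in $a$ and $t$.*

*Proof.* Put $k=a-1$. Let $S=\{0,s(0),\dots,m\}$, where $m=s^{t-1}(0)$. Use predicates $P,Q$ of arity $a$ and a unary predicate $F$. Since $kt\le t^k$, we can choose distinct atoms $x_{ij}$ of the form $P(m,\dots)$ over $S$, for $1\le i\le k$ and $1\le j\le t$. Let $y=F(m)$, and let $\mathcal Z$ be the set of $t^k$ atoms $Q(m,\dots)$ over $S$. For distinct $z_1,\dots,z_k\in\mathcal Z$, put

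$$T_z=\{x_{ij}\to z_i\mid i\le k,\ j\le t\}\cup\{z_1\wedge\dots\wedge z_k\to y\}.$$

Every atom here has term set $S$, so $T_z$ has the stated form.

A *transversal* is a set $W=\{x_{1j_1},\dots,x_{kj_k}\}$. Let $T_0$ consist of the $t^k$ clauses $W\to y$. If no $z_i$ occurs in a Horn clause $K$, then $T_z\models K$ if and only if $T_0\models K$. To see this, treat the variables of $K$ as new constants. The closures of $\mathrm{ant}(K)$ under the two expressions differ only in the atoms $z_i$.

The adversary answers membership queries according to $T_0$. It answers a hypothesis $H$ with fewer than $t^k$ clauses by a clause on which $H$ and $T_0$ disagree, chosen as follows.

- If $H\not\models W\to y$ for some transversal $W$, it returns that clause.
- Otherwise Lemma 3 gives, for each $W$, a clause $C_W\in H$ violated in $(S,W)$ by a map $\theta_W$. If some $\mathrm{con}(C_W)\theta_W$ differs from $y$, it returns $C_W\theta_W$, which $T_0$ does not entail.
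- Otherwise two transversals $W\ne W'$ have $C_W=C_{W'}$. It returns the instance of this clause under the map $(\theta_W,\theta_{W'})$ into the shape $S\times S$. The ground terms of this shape are exactly the diagonal pairs. So the consequent is $y$, and the ground atoms of the antecedent lie in $W\cap W'$. Hence $T_0$ does not entail this instance.

Each returned clause is legal and has at most $t^2$ terms and $k^2+1$ literals. It contains at most one atom of $\mathcal Z$.

Suppose the queries so far have total size less than $t^k-k$. Then every hypothesis has had fewer than $t^k$ clauses. Moreover, at least $k+1$ atoms of $\mathcal Z$ have appeared in no membership query and no counterexample. Every $T_z$ built from these atoms agrees with all answers, and at least two such targets are inequivalent. So the learner cannot stop before the total reaches $t^k-k$. □

### 6.2. Adding one transitivity clause

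Theorem 13 requires all clauses to be constrained or all to be range restricted. The two kinds cannot be mixed freely. Let $\mathit{Tr}$ be the range restricted clause $E(x,y)\wedge E(y,z)\to E(x,z)$.

THEOREM 16. *Suppose one-way functions exist. Over some fixed signature, the expressions $T\cup\{\mathit{Tr}\}$, where $T$ is constrained and has at most three variables per clause, cannot be learned from interpretations in time polynomial in DAGSize and $n$. This holds for every hypothesis language that can be evaluated in polynomial time.*

*Proof.* Use the predicate $E$, the Boolean function symbols $\sqcap,\sqcup,-,0,1$, and a unary symbol $s$. Let $\Gamma$ consist of the following constrained clauses:

- $E(x,x)$, $\;E(x,y)\to E(y,x)$, and $E(x,y)\to E(-x,-y)$;
- $E(x,y)\to E(x\circ z,y\circ z)$ and $E(x,y)\to E(z\circ x,z\circ y)$, for $\circ\in\{\sqcap,\sqcup\}$;
- $E(u,w)$ for each identity $u=w$ in the usual three-variable axioms of Boolean algebra.

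For a Boolean circuit $F$ with $k$ inputs, let $u_F$ be the ground term obtained by writing $s^i(0)$ for input $i$. The expression $T_F=\Gamma\cup\{E(u_F,1),\mathit{Tr}\}$ has DAGSize $O(|F|+k)$.

For $b\in\{0,1\}^k$ define an interpretation $I_b$ on $\{0,\dots,k\}\times\{0,1\}$. The predicate $E$ tests equality of second coordinates. The Boolean symbols act on second coordinates and return first coordinate $0$. Put $s(i,e)=(i+1,b_{i+1})$ for $i<k$, and define $s(k,e)$ arbitrarily. Then $I_b\models T_F$ if and only if $F(b)=1$.

A membership query on an arbitrary interpretation $I$ can be answered using queries to $F$. First check $\Gamma\cup\{\mathit{Tr}\}$ directly, and answer No if it fails. Otherwise the quotient of the Boolean operations of $I$ by $E$ is a finite Boolean algebra. Using its atoms, identify it with $\{0,1\}^r$, where $r\le\log_2|I|$. Each coordinate sends the values of $s(0),\dots,s^k(0)$ to a vector in $\{0,1\}^k$. Then $I\models T_F$ exactly when $F$ accepts all these $r$ vectors.

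An exact learner with polynomial time evaluable hypotheses yields a PAC predictor with membership queries (Angluin, 1988). By the two simulations above, it would yield such a predictor for Boolean circuits. That predictor would distinguish every pseudorandom function family from a random function. Such families exist if one-way functions do (Goldreich et al., 1986; Håstad et al., 1999). □

Without $\mathit{Tr}$, Theorem 13 learns the same class in polynomial time. Its hypotheses have at most three variables per clause, so they can be evaluated in polynomial time.

## 7. Conclusions and future work

Over a fixed signature, the parameters proposed by Arias and Khardon (2006) bound the cost of learning constrained Horn expressions from above as well as from below. Polynomial learning needs no bound on the number of variables, no acyclicity and no access to derivations. When the signature varies, the best exponent for learning from entailment is linear in the arity.

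For range restricted expressions, the gain is limited to clauses whose width is substantially smaller than their number of variables. A clause without function symbols has width $v$, and there we do not improve earlier bounds. It would be interesting to know whether polynomial learning remains possible when one antecedent atom contains all the variables of a clause but not all its terms. We have also not optimized our exponents, and the exact number of queries needed at a fixed arity remains to be determined.
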